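\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\xx}{\bm{x}}
\newcommand{\Bp}{\mathtt{Bp}}
\newcommand{\Hp}{\mathtt{Hp}}
\newcommand{\zero}{\operatorname{Zero}}
\newcommand{\Res}{\operatorname{Res}}
\newcommand{\cl}[1]{\overline{#1}}

\title{A Short Proof of the Correctness of GCD Computation\\
in Open CAD Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Han, Dai and Xia on the projection
operator $\Hp$, which takes gcds of Brown projections over different orders of
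the variables. The theorem states that a polynomial $f\in\ZZ[x_1,\dots,x_n]$ is
open delineable with respect to its $\Hp$ projections, so that every completed
lifting of an open sample meets every connected component of $f\ne0$. The proof
rests on one invariant: $\Hp$ vanishes on the boundary of the \emph{closure} of
the projection of each component. No exceptional sets are carried through the
induction, and liftings in different orders are never compared. Apart from
elementary topology and the basic properties of resultants, only Gauss's lemma
and the implicit function theorem are used.
\end{abstract}

\section{Introduction}

Cylindrical algebraic decomposition (CAD), due to Collins \cite{collins},
studies real polynomials by eliminating one variable at a time and then lifting
sample points back. Its cost depends heavily on the projection operator, which
was successively reduced by Hong \cite{hong}, McCallum \cite{mccallum98} and
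Brown \cite{brown}; see \cite{mbm} for recent developments. For strict
inequalities it is enough to lift over open cells
\cite{mccallum93,strzebonski}.

Han, Dai and Xia \cite{hdx} found that in this setting still more can be
discarded. Their operator $\Hp$ keeps only the factors common to different
orders of elimination. Their main theorem \cite[Theorem 3]{hdx} says that $f$
is \emph{open delineable} with respect to the resulting polynomials. Hence no
connected component of $f\ne0$ is lost in the lifting.

We know of two earlier treatments. The proof in \cite{hdx} carries open
delineability itself, a statement about all runs of a lifting algorithm, through
an induction. It develops four properties of that notion in order to compose
liftings, compare liftings in different orders, and glue local conclusions. The
later treatment by Han, Dai, Hong and Xia \cite{hdhx} is the closest to ours,
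since it works with the projections of the components of $f\ne0$. There each gcd
leaves an exceptional set of codimension at least two. These sets are recorded
by a second recursive family $\Hp^*$, and are carried through a transitivity
theorem and a gcd theorem \cite[Theorems 25 and 26]{hdhx}. Both treatments quote
the theorems of McCallum and Brown on delineability, and a connectedness theorem
of Han, Jin and Xia \cite[Theorem 29]{hjx}.

In this paper we replace the projection of a component by its closure. The
exceptional sets then disappear. What remains is to check that the property of
vanishing on the boundary of this closure survives a Brown projection and
survives a gcd. The first check also gives the lifting step, and the second also
gives the connectedness asserted in the theorem. We obtain the whole of
\cite[Theorem 3]{hdx}, for every $f\in\ZZ[x_1,\dots,x_n]$, without using any of
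the results just quoted. As in \cite{hdx}, the theorem is a statement about the
outputs of the lifting algorithm. It does not say that every attempt at lifting
can be completed.

The two checks use known ideas. The first is the continuity of simple roots,
which underlies all open CAD methods. The second is a form of the fact that the
boundary of a regular semi-algebraic set with regular complement has pure
codimension one; see Sinn \cite[Lemma 2.5]{sinn} and \cite[Lemma 4.5.2]{bcr}. We
prove it by a linear change of coordinates and one elimination, a device also
used in \cite{hjx}. The geometric study of ``true boundaries'' for border
polynomials in \cite{cdmxx} is related in spirit. Our contribution is the choice
of invariant, together with the observation that the lifting can be run entirely
inside the closures.

Section 2 explains the idea on an example. Section 3 recalls the definitions.
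Section 4 contains the complete proof. Section 5 gives an example of a lifting
that cannot be completed, and Section 6 concludes.

\section{Main idea}

The following example shows why closures are the right objects.

\begin{example}\label{ex:1}
Let $f=x_1x_3+x_2x_4-1$. Eliminating $x_4$ and then $x_3$ by Brown's operator
gives $x_2$, up to sign. The other order gives $x_1$. The gcd is $1$.

The set $C=\{f>0\}$ consists of one open half-plane over each point of
$\RR^2\setminus\{0\}$, and is a connected component of $f\ne0$. The boundary of
its projection is the origin. Both $x_1$ and $x_2$ vanish there, but their gcd
does not. So vanishing on the boundary of the projection does not pass to the
gcd. The closure of the projection, on the other hand, is $\RR^2$. Its boundary
is empty, and the obstruction is gone.
\end{example}

\begin{rem}
In general, near any boundary point of the closure of an open set there are open
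sets on both sides. The common zeros of coprime polynomials are too thin to
separate them. Passing to closures costs nothing at the end, because a point of
$\cl C$ at which $f\ne0$ already lies in $C$.
\end{rem}

\section{Preliminaries}

We write $\xx_k=(x_1,\dots,x_k)$, and $\zero(\cdot)$ for the set of common real
zeros. A \emph{component of $p\ne0$} is a connected component of the complement
of $\zero(p)$. Closure and boundary in the Euclidean topology are denoted by
$\cl V$ and $\partial V$. Thus $\partial\cl V$ is $\cl V$ minus its interior. We
use two elementary facts.
\begin{enumerate}
\item[(F1)] A connected set that meets $\cl V$ and misses $\partial\cl V$ is
contained in $\cl V$.
\item[(F2)] A connected component $V$ of an open set $\Omega\subseteq\RR^k$ is
open, and $\cl V\cap\Omega=V$. In particular, $\partial\cl V$ misses $\Omega$.
\end{enumerate}

Fix $f\in\ZZ[\xx_n]$. We assume $f\ne0$, since for $f=0$ the theorem is vacuous.
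The definitions below are those of \cite{hdx}, in shorter notation.

\begin{defn}[Brown projection]
Let $p$ be a nonzero polynomial over $\ZZ$ and let $y$ be a variable. If $y$
does not occur in $p$, put $\Bp(p,y)=p$. Otherwise let $s$ be the product of the
distinct nonconstant irreducible factors of $p$, and put
\[
\Bp(p,y)=\Res(s,\partial s/\partial y,y).
\]
\end{defn}

Up to sign, this resultant is the product of the leading coefficient and the
discriminant of $s$ in $y$. It is a nonzero polynomial because $s$ is
squarefree.

\begin{defn}[The operator $\Hp$]
Put $\Hp(f,\emptyset)=f$. For a nonempty set $Y\subsetneq\{x_1,\dots,x_n\}$ and
$y\in Y$, put
\[
\Hp(f,Y,y)=\Bp\bigl(\Hp(f,Y\setminus\{y\}),y\bigr),\qquad
\Hp(f,Y)=\gcd_{y\in Y}\Hp(f,Y,y).
\]
These are nonzero polynomials in the variables outside $Y$. Let
$Y_k=\{x_{k+1},\dots,x_n\}$. Put $h_n=g_n=f$ and, for $1\le k<n$,
\[
h_k=\Hp(f,Y_k),\qquad g_k=\Hp(f,Y_k,x_{k+1})=\Bp(h_{k+1},x_{k+1}).
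\]
The lists $[h_n,\dots,h_{j-1}]$ and $[g_n,\dots,g_{j-1}]$ are those denoted by
$\overline{\Hp}(f,j)$ and $\widetilde{\Hp}(f,j)$ in \cite{hdx}.
\end{defn}

\begin{defn}[Lifting]\label{def:lift}
An \emph{open sample} of $p\in\RR[\xx_k]$ is a subset of $\RR^k$ that meets
every component of $p\ne0$. A \emph{lifting} of $T\subseteq\RR^k$ is the last
term $A_n$ of any sequence
\[
A_k=T,\qquad A_{i+1}=\{(a,t): a\in A_i,\ t\in T_a\}\quad(k\le i<n),
\]
in which each $T_a\subseteq\RR$ is an open sample of $h_{i+1}(a,x_{i+1})$
containing no zero of $g_{i+1}(a,x_{i+1})$. A \emph{reduced open CAD} of $f$ is
a lifting of an open sample of $h_k$ that contains no zero of $g_k$. Any
starting level $k$ is allowed.
\end{defn}

Thus the liftings of $T$ are the possible outputs of the algorithm
\texttt{OpenSP} of \cite{hdx} on the two lists and $T$, whatever method is used
to choose the univariate samples.

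\begin{defn}[Open delineable]
Let $S\subseteq\RR^k$ be open. We call $f$ \emph{open delineable} on $S$ with
respect to $[h_n,\dots,h_k]$ and $[g_n,\dots,g_k]$ if the following holds. For
every $\alpha\in S$ with $h_k(\alpha)g_k(\alpha)\ne0$, every lifting of
$\{\alpha\}$ meets every component of $f\ne0$ that meets $S\times\RR^{n-k}$.
\end{defn}

\section{Reduced open CAD}

The operator $\Hp$ is built from two operations, and we prove one property of
each.

\begin{prop}[projection property]\label{prop:proj}
Let $V\subseteq\RR^k\times\RR$ be open, and let $\pi$ be the projection to
$\RR^k$. Suppose that a nonzero $p\in\ZZ[\xx_k,y]$ vanishes on $\partial\cl V$,
and let $g=\Bp(p,y)$. Then:
\begin{enumerate}
\item[(a)] $g$ vanishes on $\partial\,\cl{\pi(V)}$;
\item[(b)] if $a\in\cl{\pi(V)}$ and $g(a)\ne0$, then
$\{a\}\times J\subseteq\cl V$ for some component $J$ of $p(a,y)\ne0$.
\end{enumerate}
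\end{prop}

\begin{proof}
Let $a\in\cl{\pi(V)}$ and $g(a)\ne0$. Over a small open ball $B$ about $a$, the
real zeros of $p$ form the graphs of continuous functions
$\theta_1<\dots<\theta_e$, where $e\ge0$. If $y$ does not occur in $p$, this
holds with $e=0$. Otherwise the squarefree part $s$ of $p$ keeps its degree in
$y$ near $a$, and all complex roots of $s(a,y)$ are simple. By the implicit
function theorem they extend to continuous roots near $a$, the real ones to real
roots. On a small ball these stay distinct, so they are all the roots, and the
nonreal ones stay nonreal.

The graphs cut $B\times\RR$ into $e+1$ connected sectors. The sectors miss
$\partial\cl V$, and their union is dense in $B\times\RR$. Since $B$ meets
$\pi(V)$, the open set $V$ meets some sector $\Sigma$. By (F1),
$\Sigma\subseteq\cl V$. The fibre of $\Sigma$ over $a$ is the interval $J$
required in (b). Moreover $B=\pi(\Sigma)\subseteq\pi(\cl V)\subseteq\cl{\pi(V)}$,
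so $a\notin\partial\,\cl{\pi(V)}$. This proves (a).
\end{proof}

\begin{prop}[gcd property]\label{prop:gcd}
Let $V,W\subseteq\RR^k$ be open. If nonzero $p_1,\dots,p_m\in\ZZ[\xx_k]$ all
vanish on $W\cap\partial\cl V$, then so does $h=\gcd(p_1,\dots,p_m)$.
\end{prop}

\begin{proof}
Suppose that $h(a)\ne0$ for some $a\in W\cap\partial\cl V$. Choose a convex open
neighbourhood $B\subseteq W$ of $a$ on which $h$ has no zero. The polynomials
$q_i=p_i/h$ vanish on $B\cap\partial\cl V$, and have no nonconstant common
factor in $\QQ[\xx_k]$. The open sets $B\cap V$ and $B\setminus\cl V$ are
nonempty, so they contain rational points $u$ and $v$, respectively. After an
invertible linear change of coordinates over $\QQ$, we may assume that $v-u$ is
parallel to the $x_k$-axis.

By Gauss's lemma, the $q_i$ have gcd $1$ in the principal ideal domain
$\QQ(\xx_{k-1})[x_k]$. Clearing denominators in a B\'ezout identity gives
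\[
c_1q_1+\dots+c_mq_m=r,\qquad c_i\in\QQ[\xx_k],\quad 0\ne r\in\QQ[\xx_{k-1}].
\]
For every sufficiently small $w\in\RR^k$, the segment from $u+w\in B\cap V$ to
$v+w\in B\setminus\cl V$ meets $B\cap\partial\cl V$, by (F1). So $r$ has a zero
on this segment. But $r$ is constant on it, and therefore $r(u+w)=0$. Thus $r$
vanishes on a neighbourhood of $u$, contradicting $r\ne0$.
\end{proof}

For a component $C$ of $f\ne0$, let $C_Y$ be the image of $C$ under the
projection that deletes the coordinates in $Y$. It is an open set.

\begin{prop}[boundary property]\label{prop:bd}
For every component $C$ of $f\ne0$ and every $Y\subsetneq\{x_1,\dots,x_n\}$, the
polynomial $\Hp(f,Y)$ vanishes on $\partial\,\cl{C_Y}$.
\end{prop}

\begin{proof}
We use induction on $|Y|$. The case $Y=\emptyset$ is (F2). If $Y\ne\emptyset$,
then for each $y\in Y$ the induction hypothesis and
Proposition~\ref{prop:proj}(a), with $V=C_{Y\setminus\{y\}}$, show that
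$\Hp(f,Y,y)$ vanishes on $\partial\,\cl{C_Y}$. By Proposition~\ref{prop:gcd},
with $W$ the whole space, so does their gcd.
\end{proof}

We can now prove the theorem of Han, Dai and Xia.

\begin{thm}[{\cite[Theorem 3]{hdx}}]\label{thm:main}
Let $f\in\ZZ[\xx_n]$ and $2\le j\le n$. Let $U\subseteq\RR^{j-1}$ be a connected
open set on which $h_{j-1}=\Hp(f,\{x_j,\dots,x_n\})$ has no zero, and let
\[
S=U\setminus\zero(p_j,\dots,p_n),\qquad\text{where }
p_t=\Hp(f,\{x_j,\dots,x_n\},x_t).
\]
Then:
\begin{enumerate}
\item[(1)] $S$ is open and connected;
\item[(2)] $f$ is open delineable on $S$ with respect to $[h_n,\dots,h_{j-1}]$
and $[g_n,\dots,g_{j-1}]$;
\item[(3)] every reduced open CAD of $f$ is an open sample of $f$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly $S$ is open. Let $V$ be a connected component of $S$. By (F2), all the
$p_t$ vanish on $U\cap\partial\cl V$. By Proposition~\ref{prop:gcd} so does
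$h_{j-1}$, and hence $U\cap\partial\cl V=\emptyset$. Now (F1) gives
$U\subseteq\cl V$, so $S=S\cap\cl V=V$. This proves (1).

Let $C$ be a component of $f\ne0$, and let $C_k=C_{Y_k}$ be its projection to
$\RR^k$. By Proposition~\ref{prop:bd}, $h_k$ vanishes on $\partial\,\cl{C_k}$
for every $k$. We claim:
\begin{equation}\tag{$*$}
\text{if $T\subseteq\RR^k$ meets $\cl{C_k}\setminus\zero(g_k)$, then every
lifting of $T$ meets $C$.}
\end{equation}
Indeed, in the notation of Definition~\ref{def:lift}, suppose that $i<n$ and
that $A_i$ contains a point $a\in\cl{C_i}\setminus\zero(g_i)$.
Proposition~\ref{prop:proj}(b), with $V=C_{i+1}$ and $p=h_{i+1}$, gives a
component $J$ of $h_{i+1}(a,x_{i+1})\ne0$ such that
$\{a\}\times J\subseteq\cl{C_{i+1}}$. The set $T_a$ contains some $t\in J$, and
$g_{i+1}(a,t)\ne0$. So $A_{i+1}$ meets $\cl{C_{i+1}}\setminus\zero(g_{i+1})$. By
induction $A_n$ meets $\cl C\setminus\zero(f)$, which is $C$ by (F2).

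For (2), let $k=j-1$ and suppose that $C$ meets $S\times\RR^{n-k}$. Then $U$
meets $C_k$ and misses $\partial\,\cl{C_k}$, so $U\subseteq\cl{C_k}$ by (F1).
Hence $(*)$ applies to $T=\{\alpha\}$ for every $\alpha\in S$ with
$g_k(\alpha)\ne0$.

For (3), let $T$ be an open sample of some $h_k$ that contains no zero of $g_k$,
and let $C$ be arbitrary. The nonempty open set $C_k$ meets a component of
$h_k\ne0$. This component lies in $\cl{C_k}$ by (F1), and it contains a point of
$T$. Again $(*)$ applies.
\end{proof}

\begin{rem}\label{rem:orders}
The proof does not need every order of elimination. Start from $f$, and apply in
any pattern Brown projections and gcds of polynomials from which the same
variables have been eliminated. Let $h_k$ be any polynomial so obtained by
eliminating $x_{k+1},\dots,x_n$, and put $h_n=g_n=f$ and
$g_k=\Bp(h_{k+1},x_{k+1})$. By Propositions~\ref{prop:proj} and~\ref{prop:gcd},
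$h_k$ still vanishes on $\partial\,\cl{C_k}$. The arguments for (2) and (3) then
show, for these lists, that $f$ is open delineable on every connected open set
where $h_k\ne0$, and that every reduced open CAD is an open sample. This covers
the algorithm \texttt{HpTwo} of \cite{hdx}, as well as the use of only some of
the orders, a possibility announced there without proof.
\end{rem}

\section{An example}

The sample $T_a$ in Definition~\ref{def:lift} must avoid the zeros of
$g_{i+1}(a,x_{i+1})$, so a given point need not have a lifting.
Theorem~\ref{thm:main}, like the definition of open delineability in \cite{hdx},
quantifies over the liftings that exist. The next example shows that it cannot
be read in any stronger way.

\begin{example}
Let $f=x_1x_4+x_2x_5-1\in\ZZ[\xx_5]$ and $j=3$. As in Example~\ref{ex:1}, up to
sign,
\[
h_4=g_4=g_3=x_2,\qquad h_3=g_2=h_2=1.
\]
We may take $U=S=\RR^2$, and $\alpha=(0,0)$ satisfies
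$h_2(\alpha)g_2(\alpha)\ne0$. However, $g_3(\alpha,x_3)$ is identically zero, so
$\{\alpha\}$ has no lifting. No other rule for choosing points above $\alpha$
could reach the component $\{f>0\}$, because $f=-1$ on $\{\alpha\}\times\RR^3$.
\end{example}

\begin{rem}
Such points can always be avoided. Let $G=g_{j-1}\cdots g_n$. For $k\ge j-1$,
call $a\in\RR^k$ \emph{good} if $G(a,x_{k+1},\dots,x_n)$ is not the zero
polynomial. The good points form a dense open subset of $\RR^k$ on which $g_k$
has no zero. If $a$ is good and $k<n$, then $(a,t)$ is good for all but finitely
many $t$. So a lifting that starts from good points and chooses only good points
can always be completed.
\end{rem}

\section{Conclusion}

The correctness of $\Hp$ comes from the fact that the set $\partial\,\cl{C_Y}$
does not depend on the order in which the variables of $Y$ are eliminated. Every
order gives a polynomial vanishing on this set, and the gcd of such polynomials
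vanishes on it too. The lifting can then follow the closures $\cl{C_k}$ up to
$C$. The argument does not say which points of $\cl{C_k}$ lie in $C_k$ itself.
The sets $\Hp^*$ of \cite{hdhx} give information of that finer kind, but
Theorem~\ref{thm:main} does not need it.

\end{document}
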